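\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Mat}{\mathrm{Mat}_{m\times n}}

\title{Feedback Laws in Constrained Pole Placement:\\
Sharp Asymptotics for Their Maximal Number\\ and a Real Extremal System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the solutions of the pole placement problem for a complex
descriptor system with $n$ states and $m$ inputs, when the feedback
matrix is confined to a linear space of dimension $n$. For $m=n$ the
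largest possible number of isolated solutions is asymptotic to
$n^n\exp\bigl(-\frac{4\sqrt n}{3\pi}-\frac{3}{2\pi^2}\bigr)$.
A corresponding formula holds uniformly for $m\ge2$. For all $m$ and
$n$ we construct a real subspace and a real system for which the
maximum is attained and every solution is real.
\end{abstract}

\section{Introduction and motivating examples}

Let $E,A$ be complex $n\times n$ matrices and let $B,H$ be complex
$n\times m$ matrices. Under the feedback $u_t=Fx_t$, the poles of
\begin{equation}\label{sys}
Ex_{t+1}+Ax_t+Hu_{t+1}+Bu_t=0
\end{equation}
become the roots of
\begin{equation}\label{char}
\det[s(E+HF)+(A+BF)]
=\det\begin{bmatrix}I_m&F\\-sH-B&sE+A\end{bmatrix}.
\end{equation}
Fix a linear subspace $\cL\subset\Mat$ and a monic polynomial
$\varphi$ of degree $n$. We call $F\in\cL$ a \emph{solution} if
\eqref{char} is a nonzero multiple of $\varphi$.

\begin{prob}\label{problem}
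In the critical dimension $\dim\cL=n$, how many isolated solutions
can there be? If the data are real, how many of them can be real?
\end{prob}

Kim, Rosenthal and Wang \cite{KRW99,KRW04} identified $F$ with the row
space of $[I_m\ F]$ and took the closure $\bar\cL$ of $\cL$ in the
Pl\"ucker embedded Grassmannian
$\mathrm{Grass}(m,\C^{m+n})\subset\PP^N$. They showed that a generic
system and a generic $\varphi$ have $\deg\bar\cL$ solutions. So the
first question concerns the number
\[
D(m,n):=\max\{\deg\bar\cL\mid \cL\subset\Mat,\ \dim\cL=n\}.
\]

\begin{exmp}
The diagonal $n\times n$ matrices give degree $n!$. This is
Friedland's count \cite{Fr} for the additive inverse eigenvalue problem.
\end{exmp}

\begin{exmp}
For static output feedback with $p$ outputs and $n=mp$, the variety
$\bar\cL$ is $\mathrm{Grass}(m,\C^{m+p})$, and the count is due to
Brockett and Byrnes \cite{BB}. Sottile \cite{So} proved that in this
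case all solutions can be real.
\end{exmp}

\begin{exmp}
B\'ezout's theorem gives $D(m,n)\le\min(m,n)^n$. Theorem~4.1 of the
preprint \cite{KRW99} asserts that $D(n,n)=n(n-1)^{n-1}$. Its proof
replaces the hypersurface $\det F=0$ in $\PP(\cL)$ by a smooth one,
but this hypersurface is always singular when $n\ge5$. The asserted
value is then only an upper bound (Example~\ref{small}), and the
journal version \cite{KRW04} claims upper bounds in the general
situation.
\end{exmp}

Our first result determines how far this bound can be lowered.

\begin{thm}\label{square}
As $n\to\infty$,
\[
D(n,n)\sim n^n\exp\Bigl(-\frac{4\sqrt n}{3\pi}-\frac{3}{2\pi^2}\Bigr).
\]
\end{thm}

Thus $n(n-1)^{n-1}$ is too large by a factor of exact order
$e^{4\sqrt n/(3\pi)}$. Theorem~\ref{general} gives an asymptotic
formula which is uniform in $m\ge2$. It implies that the B\'ezout
bound is asymptotically exact if and only if
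$|m-n|\ge2\sqrt n-o(n^{3/10})$.

The second result shows that no smaller bound holds over the reals.

\begin{thm}\label{real}
Let $m,n\ge1$. There is a real subspace $\cL\subset\Mat$ of dimension
$n$ with the following property. For every bounded set $\mathcal P$ of
real monic polynomials of degree $n$, there is a real system
\eqref{sys} for which each $\varphi\in\mathcal P$ has exactly $D(m,n)$
complex solutions, all of them real and simple.
\end{thm}

For instance, $\mathcal P$ may be the set of all real monic polynomials
of degree $n$ with roots in the unit disc.

The number $D(m,n)$ is a multidegree of the graph of the Pl\"ucker map.
Borovik, Sturmfels and Sverrisd\'ottir \cite{BSS} studied this graph in
quantum chemistry and found its total degree for $m=2$. Feigin
\cite{Fe} gave a toric degeneration of it for all $m,n$. We know of no
earlier asymptotic formula for $D(n,n)$, and of no reality theorem for
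subspaces of maximal degree with arbitrary $m,n$. The sources of our
methods are named where they are used.

Section~\ref{sec2} writes the generating function of the multidegrees
as a random matrix average. Section~\ref{sec3} evaluates this average,
and Section~\ref{sec4} extracts the coefficient $D(m,n)$.
Section~\ref{sec5}, which does not use the asymptotics, contains the
real construction.

\section{The compactification and a Wishart average}\label{sec2}

Throughout we write $x_+=\max(x,0)$ and
\[
r=\min(m,n),\qquad a=|m-n|,\qquad b=|\sqrt m-\sqrt n|.
\]
Let $\Gamma\subset\PP^{mn}\times\PP^N$ be the closure of the graph of
the Pl\"ucker map $\Mat\to\PP^N$. For $0\le d\le mn$, let $\delta_d$ be
the number of points in $\Gamma\cap(\Lambda_1\times\Lambda_2)$, where
$\Lambda_1$ is a generic linear space of dimension $d$ and $\Lambda_2$
a generic linear space of codimension $d$.

\begin{lem}\label{multi}
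Every linear or affine subspace $\cA\subset\Mat$ of dimension $d$
satisfies $\deg\bar\cA\le\delta_d$, with equality for a generic one. In
particular $D(m,n)=\delta_n$. The sequence $(\delta_d)$ is positive and
log-concave.
\end{lem}

\begin{proof}
A generic $\Lambda_1\times\Lambda_2$ meets $\Gamma$ transversally and
only over $\Mat$. This gives equality for generic affine subspaces.
Translations of $\Mat$ are induced by elements of $GL_{m+n}$. They
preserve the degree, so equality also holds for generic linear
subspaces.

For arbitrary $\cA$, let $\Lambda_1$ be its closure in $\PP^{mn}$. A
generic $\Lambda_2$ meets $\cA$ in $\deg\bar\cA$ points, and these are
isolated points of $\Gamma\cap(\Lambda_1\times\Lambda_2)$. Isolated
zeros of $mn$ equations on a variety of dimension $mn$ persist under
perturbation. Hence there are at most $\delta_d$ of them.

The $\delta_d$ are degrees of nonempty varieties, so they are positive.
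They are the mixed intersection numbers of two nef divisors on
$\Gamma$. The Khovanskii--Teissier inequalities \cite[\S1.6]{La}
therefore give $\delta_d^2\ge\delta_{d-1}\delta_{d+1}$.
\end{proof}

Let $G$ be an $r\times(r+a)$ matrix of independent standard complex
Gaussians. The eigenvalues $y_1,\dots,y_r$ of the Wishart matrix $GG^*$
have a density on $[0,\infty)^r$ proportional to
\begin{equation}\label{lue}
\Delta(y)^2\prod_i y_i^ae^{-y_i},\qquad
\Delta(y)=\prod_{i<j}(y_i-y_j).
\end{equation}
Put
\[
S_t=\sum_i(t-y_i)_+,\qquad \Phi(t)=\log\EE\, e^{-S_t}.
\]

\begin{thm}\label{wishart}
For $t\ge0$,
\[
Z(t):=\sum_{d=0}^{mn}\delta_d\frac{t^d}{d!}=e^{rt+\Phi(t)}.
\]
\end{thm}

The proof applies the method of Kazarnovskii \cite{Ka} and Brion
\cite{Br} for degrees of spherical varieties, followed by a Laplace
transform. Wishart averages occur in a different degree computation in
\cite{RS}.

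\begin{proof}
Under $GL_m\times GL_n$, the ring $\C[F]$ is the direct sum of the
irreducible modules $M_\lambda=S_\lambda\C^m\otimes S_\lambda\C^n$.
Here $\lambda$ has at most $r$ parts, and $M_\lambda$ lies in degree
$|\lambda|$. The $j\times j$ minors span $M_{(1^j)}$, and a highest
weight vector of $M_\lambda$ is a product of $\lambda_1$ minors. The
ideal generated by $M_\mu$ is $\bigoplus_{\lambda\supseteq\mu}M_\lambda$.
These facts are in \cite{DEP}.

By Pieri's rule and the form of the highest weight vectors, products of
at most $k$ minors span $\bigoplus_{\mu_1\le k}M_\mu$. Multiplying by
the polynomials of degree at most $l$ gives the part of bidegree
$(l,k)$ of the coordinate ring of $\Gamma$. This part is therefore the
sum of the $M_\lambda$ with
\[
\sum_i(\lambda_i-k)_+\le l.
\]

By Weyl's formula, $\dim M_\lambda$ is a polynomial in $\lambda$ of
degree $mn-r$. Its leading form is a constant times
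$\Delta(\lambda)^2\prod\lambda_i^a$. The leading form of the Hilbert
polynomial of $\Gamma$ records the multidegrees. Letting $k,l$ grow
proportionally and passing to the limit of Riemann sums, we get
\[
\sum_d\delta_d\frac{t^d\,u^{mn-d}}{d!\,(mn-d)!}
=c\int_{y\ge0,\ \sum(y_i-t)_+\le u}\Delta(y)^2\prod_iy_i^a\,dy
\]
with $c=c(m,n)$. This holds for rational $t,u>0$, and by continuity for
all $t,u\ge0$.

Multiply by $e^{-u}$ and integrate over $u>0$. Since
$-(y-t)_+=-y+t-(t-y)_+$, the result is $Z(t)=c'e^{rt}\,\EE e^{-S_t}$.
Finally $c'=Z(0)=\delta_0=1$.
\end{proof}

\begin{exmp}\label{small}
Let $m=n\ge3$. The mean density of the eigenvalues is
$K(y)=e^{-y}\sum_{k<n}L_k(y)^2$, where
$L_k(y)=\sum_j\binom kj(-y)^j/j!$. Expanding gives
\[
K(y)=ne^{-ny}+\tfrac1{36}n^2(n^2-1)y^3+O(y^4).
\]
Now expand $e^{-S_t}=\prod_i\bigl(1-(1-e^{y_i-t})_+\bigr)$. Because of
the factor $\Delta^2$, the terms involving $k$ eigenvalues have mean
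$O(t^{k^2+k})$ as $t\to0$. Hence
\begin{align*}
Z(t)&=e^{nt}\Bigl(1-\int_0^t(1-e^{y-t})K(y)\,dy\Bigr)+O(t^6)\\
&=1+\frac n{n-1}\bigl(e^{(n-1)t}-1\bigr)
-\frac{n^2(n^2-1)}6\,\frac{t^5}{5!}+O(t^6).
\end{align*}
So $\delta_d=n(n-1)^{d-1}$ for $1\le d\le4$. This recovers the values
$D(3,3)=12$ and $D(4,4)=108$ of \cite{KRW99}. The next value is
$D(5,5)=1280-100=1180$. Log-concavity gives
$\delta_{d+1}\le(n-1)\delta_d$ for $d\ge1$, so $D(n,n)<n(n-1)^{n-1}$
for all $n\ge5$.
\end{exmp}

\section{The average near the edge of the spectrum}\label{sec3}

Define
\[
I(t,b)=\frac1{2\pi}\int_0^t(t-y)\frac{\sqrt{(y-b^2)_+}}y\,dy.
\]
Let $\vartheta\in[0,\pi/2]$ and $\kappa$ be given by
\begin{equation}\label{angle}
\cos\vartheta=\min(1,b/\sqrt t),\qquad
\kappa=\sin\vartheta-\vartheta\cos\vartheta .
\end{equation}
The substitution $y=b^2+x^2$ yields
\begin{equation}\label{Iform}
I(t,b)=\frac{t^{3/2}}\pi\Bigl(\kappa-\frac{\sin^3\vartheta}3\Bigr),
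\qquad \partial_tI(t,b)=\frac{\sqrt t}\pi\,\kappa .
\end{equation}

\begin{thm}\label{edge}
As $r\to\infty$, uniformly for $a\ge0$ and for $t$ in a compact subset
of $(0,\infty)$,
\[
\Phi(t)=-(\sqrt m+\sqrt n)\,I(t,b)+\frac{(t-b^2)_+^2}{2\pi^2}+o(1).
\]
\end{thm}

For fixed $a$, this formula agrees with the asymptotics of Basor and
Ehrhardt \cite{BE} for Bessel determinants, and with the variance in
Liu's central limit theorem \cite{Li} for $C^1$ statistics. We need an
exponential moment of a statistic with a corner, and $a$ may grow. We
therefore give a direct proof, using Johansson's method of loop
equations for a tilted measure \cite{Jo}.

For $0\le\theta\le1$, let $\EE_\theta$ denote expectation for the
density proportional to \eqref{lue} times $e^{-\theta S_t}$. Let
$\mu_\theta$ be the corresponding mean counting measure of the $y_i$.
For $z\notin[0,\infty)$, let $\eta$ be the distance from $z$ to
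$[0,\infty)$, and put
\[
R(z)=\sum_i\frac1{y_i-z},\qquad
U(z)=\sum_{y_i<t}\frac{y_i}{y_i-z},\qquad g(z)=\EE_\theta R(z).
\]
The first estimate below should be compared with the computation of the
same variance by Breuer and Duits \cite[\S5]{BD}.

\begin{lem}\label{loop}
We have $\EE_\theta|R-g|^2\le\eta^{-2}$ and $g(-1)\le\sqrt r$. Moreover
\begin{equation}\label{quad}
zg^2+(z-a)g+r=\mathcal E,\qquad
\mathcal E:=\theta\,\EE_\theta U-z\,\EE_\theta(R-g)^2,
\end{equation}
and $|\mathcal E|\le t(1+t)\sqrt r\,\eta^{-1}+|z|\eta^{-2}$.
\end{lem}

\begin{proof}
The tilted ensemble is determinantal. Its kernel is the orthogonal
projection $\Pi$ onto the polynomials of degree less than $r$ in
$L^2(y^ae^{-y-\theta(t-y)_+}dy)$. So the variance of $R$ is the squared
Hilbert--Schmidt norm of $(1-\Pi)(y-z)^{-1}\Pi$. This operator sends a
polynomial $f$ of degree less than $r$ to $f(z)(1-\Pi)(y-z)^{-1}$. It
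has rank one, so its Hilbert--Schmidt norm equals its operator norm,
which is at most $1/\eta$.

Let $p$ be the tilted density and let $\psi(y)=y/(y-z)$. Since
$\psi(0)=0$, we have $\sum_i\int\partial_i(\psi(y_i)p)\,dy=0$. Using
\[
\frac{\psi(x)-\psi(y)}{x-y}=-\frac z{(x-z)(y-z)},
\]
this becomes
\[
\EE_\theta\bigl[zR^2+(z-a)R+r\bigr]=\theta\,\EE_\theta U,
\]
which is \eqref{quad}. At $z=-1$ both $R$ and $U$ are nonnegative, so
$\EE_\theta R(-1)^2\le r$. Hence $g(-1)\le\sqrt r$ and
$\mu_\theta[0,t]\le(1+t)\sqrt r$. The bound on $\mathcal E$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{edge}]
Suppose first that $b^2\le t$, so that $a=O(\sqrt r)$. It suffices to
treat a sequence along which $t\to t_*>0$ and $b\to b_*$. The constants
$c,C>0$ below do not depend on $r$, $\theta$ or $z$.

Put $y_+=(\sqrt m+\sqrt n)^2\sim4r$. The Marchenko--Pastur density
\[
\rho(y)=\frac{\sqrt{(y-b^2)(y_+-y)}}{2\pi y},\qquad b^2<y<y_+,
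\]
has mass $r$. Its transform $g_0(z)=\int\rho(y)(y-z)^{-1}dy$ satisfies
$zg_0^2+(z-a)g_0+r=0$. With principal square roots,
\begin{equation}\label{omega}
\omega:=2zg_0+z-a=-\sqrt{b^2-z}\,\sqrt{y_+-z}
=-2\sqrt r\,\sqrt{b^2-z}\,(1+o(1))
\end{equation}
uniformly for bounded $z$. Set $h=g-g_0$. Subtracting the two quadratic
equations gives
\begin{equation}\label{diff}
h\,(\omega+zh)=\mathcal E.
\end{equation}

Let $\gamma$ be the positively oriented rectangle with vertices
$t\pm i$ and $-1\pm i$. The function $(z-t)/(y-z)$ is bounded for
$z\in\gamma$ and $y\ge0$. The theorems of Cauchy and Fubini give
\begin{equation}\label{contour}
\EE_\theta S_t-\int(t-y)_+\rho(y)\,dy
=\frac1{2\pi i}\oint_\gamma(z-t)h(z)\,dz .
\end{equation}

\emph{Step 1: a bound for $h$ on $\gamma$.} We claim that
$|\omega+zh|\ge c\sqrt{r\eta}$. By symmetry assume
$\operatorname{Im}z\ge0$, and write
\[
\omega+zh=\frac\omega2+
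\Bigl[\int\Bigl(\frac y{y-z}-1\Bigr)d\mu_\theta(y)+\frac{z-a}2\Bigr].
\]
The bracket has nonnegative imaginary part. On the left side of
$\gamma$ it also has negative real part. By \eqref{omega}, we have
$\operatorname{Re}\omega\le-c\sqrt r$ on the left side and
$\operatorname{Im}\omega\ge c\sqrt r$ on the top side. On the right
side, $b^2\le t$ places the argument of $\sqrt{b^2-z}$ in
$[-\pi/2,-\pi/4]$, so $\operatorname{Im}\omega\ge c\sqrt{r\eta}$. This
proves the claim.

If $\eta\ge r^{-1/2}$, then $|\mathcal E|\le C\sqrt r/\eta$, and
\eqref{diff} gives $|h|\le C\eta^{-3/2}$. If $\eta<r^{-1/2}$, then
$|z-a|\le C/\eta$ and $r+|\mathcal E|\le C/\eta^2$. Since $|z|\ge c$,
the quadratic equations give $|g|+|g_0|\le C/\eta$. In both cases
\begin{equation}\label{dom}
|h(z)|\le C\eta^{-3/2}.
\end{equation}
On the right side $|z-t|=\eta$, and elsewhere $\eta\ge1$. So the
integrand in \eqref{contour} has the integrable majorant $C\eta^{-1/2}$.

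\emph{Step 2: the limit of $h$.} The measures $\mu_\theta/\sqrt r$ and
$\rho\,dy/\sqrt r$ both integrate $(1+y)^{-1}$ to at most $1$. By
\eqref{dom}, the difference of their Stieltjes transforms tends to zero
on the left side of $\gamma$. Consequently they have the same vague
limit on $[0,\infty)$, namely $\sqrt{(y-b_*^2)_+}\,dy/(\pi y)$. This
limit has no atoms, so
\[
\frac{\mathcal E(z)}{\sqrt r}\longrightarrow
\frac\theta\pi\int_{b_*^2}^{t_*}\frac{\sqrt{y-b_*^2}}{y-z}\,dy
=\frac{2\theta}\pi\Bigl(w-k\arctan\frac wk\Bigr),
\]
where $w=\sqrt{t_*-b_*^2}$ and $k=\sqrt{b_*^2-z}$. This holds along
points of $\gamma$ converging to any $z\ne t_*$ on the limiting
rectangle. By \eqref{omega} and \eqref{dom}, we also have
$(\omega+zh)/\sqrt r\to-2k$. Therefore
\[
h\longrightarrow\theta h_*,\qquad
h_*=\frac1\pi\Bigl(\arctan\frac wk-\frac wk\Bigr).
\]

\emph{Step 3: integration.} If $w=0$ then $h_*=0$. Otherwise collapse
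the limiting rectangle onto $[b_*^2,t_*]$; the singularities of $h_*$
at the endpoints are integrable. For $y=b_*^2+w^2x^2$ with $0<x<1$,
\[
\operatorname{Im}h_*(y+i0)=\frac1\pi\Bigl(\operatorname{artanh}x-\frac1x\Bigr).
\]
So the right side of \eqref{contour} tends to
\[
\frac{\theta w^4}{\pi^2}\int_0^12x(1-x^2)
\Bigl(\operatorname{artanh}x-\frac1x\Bigr)dx
=\frac{\theta w^4}{\pi^2}\Bigl(\frac13-\frac43\Bigr)
=-\frac{\theta w^4}{\pi^2}.
\]
By Step 1 it is bounded uniformly in $\theta$. Also
\[
\int(t-y)_+\rho\,dy=(\sqrt m+\sqrt n)I(t,b)+O(r^{-1/2}).
\]
The assertion now follows from
$\Phi(t)=-\int_0^1\EE_\theta S_t\,d\theta$.

\emph{The case $b^2>t$.} We must show that $\Phi(t)\to0$. The function
$\Phi$ is nonpositive and nonincreasing in $t$. For fixed $r$ it is
nondecreasing in $a$, since an additional column of $G$ increases
$GG^*$. Replace $a$ by the least integer $a'$ for which
$b'=\sqrt{r+a'}-\sqrt r$ is at least $\sqrt t$, and replace $t$ by
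$b'^2=t+o(1)$. This can only decrease $\Phi$. By the case already
proved, the new value tends to zero.
\end{proof}

\section{The maximal degree for a large number of states}\label{sec4}

\begin{thm}\label{general}
Put $t_0=n/r$, and define $\vartheta,\kappa$ by \eqref{angle} with
$t=t_0$. As $n\to\infty$, uniformly in $m\ge2$,
\[
\log\frac{D(m,n)}{r^n}
=-\frac{(\sqrt m+\sqrt n)\,t_0^{3/2}}\pi
\Bigl(\kappa-\frac{\sin^3\vartheta}3\Bigr)
+\frac{\sin^4\vartheta-4\kappa^2}{2\pi^2}+o(1).
\]
\end{thm}

For $m=n$ we have $t_0=1$, $\vartheta=\pi/2$ and $\kappa=1$. This gives
Theorem~\ref{square}.

\begin{proof}
Take any sequence $m=m(n)\ge2$. We pass to subsequences freely, and
assume that $2\kappa/\pi\to\nu$. We first show that
\begin{align}
\Phi(t_0)&=-(\sqrt m+\sqrt n)I(t_0,b)
+\frac{\sin^4\vartheta}{2\pi^2}+o(1),\label{value}\\
\Phi(t_0e^{u/\sqrt n})-\Phi(t_0)&\longrightarrow-\nu u
\qquad\text{for each }u\in\mathbb R.\label{slope}
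\end{align}

Suppose $m\ge n/2$, so that $1\le t_0\le2$ and Theorem~\ref{edge}
applies. If $b$ stays bounded, then $m/n\to1$ and $t_0\to1$. Both
statements then follow from \eqref{Iform} and the continuity of
$\partial_tI$. If $b\to\infty$, then eventually $\vartheta=0$ and all
terms tend to zero.

Suppose $m<n/2$. We may assume that $m$ is constant or tends to
infinity. In either case $b/\sqrt{t_0}=\sqrt m\,(1-\sqrt{m/n})$
eventually exceeds $1$, so $\vartheta=0$. Since
$1\ge e^{\Phi(t)}\ge\Pr(\min y_i\ge t)$, it is enough to show that
\[
\Pr\bigl(\min y_i<\tfrac32t_0\bigr)\to0 .
\]
For constant $m$ this follows from $GG^*/n\to I_m$ and
$\frac32t_0\le\frac34n$. For $m\to\infty$ we use the inverse moment
$\EE\sum y_i^{-2}=mn/(a^3-a)$, see \cite[\S2.1]{TV}. Markov's
inequality then bounds the probability by $O(1/m)$. This proves
\eqref{value} and \eqref{slope}.

Now let $X$ be a random integer with
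\[
\Pr(X=d)=\frac{\delta_d\,t_0^d}{d!\,Z(t_0)} .
\]
By Theorem~\ref{wishart}, \eqref{slope} and $rt_0=n$,
\[
\log\EE e^{u(X-n)/\sqrt n}
=n(e^{u/\sqrt n}-1)-u\sqrt n-\nu u+o(1)
\longrightarrow\frac{u^2}2-\nu u .
\]
Hence $(X-n)/\sqrt n$ converges in law to a normal variable with mean
$-\nu$ and variance $1$.

By Lemma~\ref{multi}, the law of $X$ is log-concave without internal
zeros. For such laws, asymptotic normality on a scale tending to
infinity implies the local limit theorem \cite[Lemma~2]{Be}. Thus
\[
\Pr(X=n)\sim(2\pi n)^{-1/2}e^{-\nu^2/2}.
\]
Stirling's formula gives
\[
D(m,n)=n!\,t_0^{-n}e^{n+\Phi(t_0)}\Pr(X=n)
\sim r^n\,e^{\Phi(t_0)-\nu^2/2}.
\]
Substituting \eqref{value} and \eqref{Iform} completes the proof.
\end{proof}

\begin{cor}
Let $m=m(n)\ge2$. Then $D(m,n)\sim\min(m,n)^n$ if and only if
$(2\sqrt n-|m-n|)_+=o(n^{3/10})$.
\end{cor}

\begin{proof}
If $a>3\sqrt n$, then $\vartheta=0$ for large $n$, by the case
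distinction in the preceding proof. Both conditions then hold. If
$a\le3\sqrt n$, then
\[
1-\cos\vartheta=\Bigl(1-\frac a{2\sqrt n}\Bigr)_++O(n^{-1/2}).
\]
The function $\kappa-\frac13\sin^3\vartheta$ vanishes at $0$ and has
derivative $\sin\vartheta\,(\vartheta-\sin\vartheta\cos\vartheta)$. So
it is comparable to $\vartheta^5$ on $[0,\pi/2]$. The second term in
Theorem~\ref{general} is bounded and tends to zero with $\vartheta$.
Hence $D(m,n)\sim r^n$ exactly when $\sqrt n\,\vartheta^5\to0$, that
is, when $1-\cos\vartheta=o(n^{-1/5})$.
\end{proof}

\section{An extremal system with only real solutions}\label{sec5}

Sottile's construction \cite{So} uses a system of McMillan degree equal
to the dimension of the Grassmannian. Here that dimension is $mn$,
while the system must have degree $n$. We use instead a pencil whose
characteristic coefficients approximate the minors in $m$ consecutive
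columns.

Identify $\C^{m+n}$ with the polynomials in $x$ of degree less than
$m+n$, listing coefficients from the highest power down. In this
section $\lambda$ runs over the partitions of $n$ with at most $m$
parts. Put $d_i=\lambda_i+m-i$. Consider the affine chart of the
Grassmannian formed by the planes with a basis
\begin{equation}\label{chart}
x^{d_i}+\sum_{e\notin\{d_1,\dots,d_m\}}c_{ie}x^e,\qquad i=1,\dots,m.
\end{equation}
Let $c'$ collect the $n$ coordinates with $e<d_i$, and let $c''$
collect those with $e>d_i$. Then
\[
C_\lambda=\{c''=0\},\qquad \Omega_\lambda^\circ=\{c'=0\}
\]
are opposite Schubert cells. The first consists of the planes with
degrees $d_i$, and the second of the planes with orders $d_i$ at $x=0$.
Let $\Omega_\lambda$ be the closure of $\Omega_\lambda^\circ$. By
Pieri's formula, every subvariety $Y$ of dimension $n$ satisfies
\begin{equation}\label{pieri}
\deg Y=\sum_\lambda f^\lambda\,[Y]\cdot[\Omega_\lambda],
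\end{equation}
where $f^\lambda$ is the number of standard Young tableaux of shape
$\lambda$.

We begin with the subspace. The use of a squarefree initial ideal to
produce real intersections is a known device; see for instance
\cite[Remark~6]{BSS}.

\begin{lem}\label{subspace}
There is a real affine subspace $\cA\subset\Mat$ of dimension $n$, with
$\deg\bar\cA=D(m,n)$, such that for every $\lambda$ the set
$\bar\cA\cap\Omega_\lambda$ consists of real, transversal intersection
points of $\cA$ with $\Omega_\lambda^\circ$.
\end{lem}

\begin{proof}
Let $\mathsf B\subset GL_{m+n}$ be the Borel subgroup preserving the
order of vanishing at $0$. It stabilizes $\Omega_\lambda$. Its block
diagonal elements act on $\Mat$ by triangular row and column
operations, with finitely many orbits. The irreducible variety
$X_\lambda=\Omega_\lambda\cap\Mat$ is therefore an orbit closure. After
the order of the columns is reversed, it is a matrix Schubert variety
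\cite[Ch.~15]{MS}.

By the theorem of Knutson and Miller \cite{KM}, \cite[Ch.~16]{MS}, the
prime ideal of such a variety has a Gr\"obner basis of minors for every
antidiagonal term order. Choose integer weights on the entries which
select the antidiagonal of every minor. Scaling the entries by the
corresponding powers of a parameter degenerates all the $X_\lambda$ at
once. Each flat limit is a reduced union of $\deg X_\lambda$ coordinate
subspaces of codimension $n$.

A generic real affine $n$-plane meets each of these subspaces
transversally, in one real point which is smooth on the union. The flat
families are smooth at these points. The points therefore persist, and
stay real, for small real values of the parameter. Undoing the scaling,
we obtain a real affine $n$-plane $\cA_1$ which meets every $X_\lambda$
transversally in $\deg X_\lambda$ real smooth points. This property is
open among real planes. By Lemma~\ref{multi} we may also assume
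$\deg\bar\cA_1=D(m,n)$.

Let $\mathsf P$ be the stabilizer of the space of polynomials of degree
less than $n$. It acts on $\Mat$ by affine maps and contains the Borel
subgroup opposite to $\mathsf B$. So $\mathsf B\mathsf P$ is dense in
$GL_{m+n}$. By Kleiman's transversality theorem \cite{Kl}, a generic
translate of $\bar\cA_1$ meets each $\Omega_\lambda$ transversally, and
only in $\Omega_\lambda^\circ$ and in the translate of $\cA_1$. These
conditions are invariant under $\mathsf B$, so they hold for a generic
element of $\mathsf P$.

Apply such an element, real and close to the identity, to $\cA_1$, and
call the result $\cA$. The finite set
$\bar\cA\cap\Omega_\lambda=\cA\cap X_\lambda$ still contains
$\deg X_\lambda$ real points. By B\'ezout's theorem it contains no
others.
\end{proof}

For $q>1$ and a plane with basis $f_1,\dots,f_m$, put
\[
p_k=\det\bigl(f_i(q^{k-j})\bigr)_{i,j=1}^m,\qquad k=1,\dots,n+1 .
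\]
These are values of a discrete Wronskian. Related reality theorems are
due to Mukhin, Tarasov and Varchenko \cite{MTV}. We also need
transversality, and obtain it by separating scales. The bases in the
next proof are of the kind used by Eremenko and Gabrielov \cite{EG} for
the ordinary Wronskian.

\begin{lem}\label{cell}
If $q$ is large, then for every $\lambda$ the equations
$p_1=\dots=p_n=0$ have at least $f^\lambda$ simple real solutions in
$C_\lambda$ at which $p_{n+1}\ne0$.
\end{lem}

\begin{proof}
Let $q>3$, and let $T$ be a standard tableau of shape $\lambda$. For
$u\in\C^n$ with all $|u_k-1|<\frac12$, put
\[
f_i(x)=x^{m-i}\prod_{j=1}^{\lambda_i}
\bigl(x-u_{T(i,j)}\,q^{T(i,j)-i}\bigr).
\]
These polynomials span a plane $W_T(u)\in C_\lambda$. Up to a scalar,
$f_i$ is its only nonzero element of degree at most $d_i$ and order at
least $m-i$. So the plane determines the $f_i$. The moduli of their
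roots determine $T$, and then the roots determine $u$. Thus the maps
$W_T$ are injective and have disjoint images. An injective holomorphic
map between manifolds of equal dimension is locally biholomorphic, so
$u$ is a local coordinate on $C_\lambda$.

For an integer $l$, the value $f_i(q^l)$ is $q^{v_i(l)}$ times a
polynomial in $u$ and $1/q$, where
\[
v_i(l)=(m-i)l+\sum_j\max\bigl(l,\,T(i,j)-i\bigr).
\]
We have
\[
v_i(l+1)-v_i(l)=m-i+\#\{j\mid T(i,j)\le l+i\}.
\]
This is strictly decreasing in $i$, because $T(i+1,j)\le l+i+1$ implies
$T(i,j)\le l+i$. Hence
\[
v_i(l)+v_{i'}(l')>v_i(l')+v_{i'}(l)\qquad(i<i',\ l>l').
\]
It follows that the identity is the unique permutation $\pi$ which
maximizes $\sum_iv_i(k-\pi(i))$.

So $q^{-\sum_iv_i(k-i)}p_k$ is a real polynomial in $u$ and $1/q$, and
only the diagonal term survives at $1/q=0$. In that term, the box with
entry $l$ contributes $1$, $1-u_l$ or $-u_l$ according as $l<k$, $l=k$
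or $l>k$. The value at $1/q=0$ is therefore
\[
(1-u_k)\prod_{l>k}(-u_l)\quad(k\le n),\qquad 1\quad(k=n+1).
\]
The first $n$ of these functions have a simple common zero at
$u=(1,\dots,1)$. For large $q$, the implicit function theorem gives one
solution of the required kind for each $T$.
\end{proof}

Fix such a $q$. For $\tau>0$, let $M_\tau$ be the real invertible
matrix of the map
\[
f\longmapsto\bigl(f(\tau q^{1-m}),f(\tau q^{2-m}),\dots,f(\tau q^n)\bigr),
\]
acting on row vectors. Let $P_k(F)$ be the minor of $[I_m\ F]M_\tau$ in
columns $k,\dots,k+m-1$.

\begin{lem}\label{glue}
For small $\tau>0$, the equations $P_1=\dots=P_n=0$ have at least
$D(m,n)$ simple real solutions in $\cA$ at which $P_{n+1}\ne0$.
\end{lem}

\begin{proof}
Let $\sigma_\tau$ be the substitution $f(x)\mapsto f(\tau x)$, so that
$P_k=\pm p_k\circ\sigma_\tau$. In the chart \eqref{chart}, it
multiplies $c_{ie}$ by $\tau^{e-d_i}$.

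Let $W\in\cA\cap\Omega_\lambda^\circ$. By transversality, near $W$ the
manifold $\cA$ is a graph $c''=\psi(c')$, where $\psi$ is analytic near
$0$ with real Taylor coefficients. So $\sigma_\tau\cA$ contains the
graph
\[
c''=\sigma_\tau\psi(\sigma_\tau^{-1}c').
\]
Only positive powers of $\tau$ occur in the two scalings. For bounded
$c'$ and small $\tau$, the right side is thus analytic in $(\tau,c')$,
and it vanishes at $\tau=0$. At $\tau=0$ the graph lies in $C_\lambda$.

By the implicit function theorem, the $f^\lambda$ solutions from
Lemma~\ref{cell} continue to distinct simple real solutions on
$\sigma_\tau\cA$, with $p_{n+1}\ne0$. Their images under
$\sigma_\tau^{-1}$ lie in $\cA$ and tend to $W$ as $\tau\to0$. The
cells $\Omega_\lambda^\circ$ are disjoint, so different pairs
$(\lambda,W)$ give different solutions. By Lemma~\ref{subspace} and
\eqref{pieri}, their total number is $\deg\bar\cA=D(m,n)$.
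\end{proof}

We can now answer the second question of Problem~\ref{problem}.

\begin{proof}[Proof of Theorem~\ref{real}]
Fix $\tau$ as in Lemma~\ref{glue}. Let $e_1,\dots,e_{m+n}$ be the unit
row vectors. Let $Q_\varepsilon(s)$ be the $n\times(m+n)$ pencil whose
$i$th row is $\varepsilon^is\,e_i+e_{m+i}$, and write
\[
\det\begin{bmatrix}[I_m\ F]M_\tau\\Q_\varepsilon(s)\end{bmatrix}
=\sum_{k=0}^n\chi_k(F)s^k .
\]
To obtain $s^k$, one takes the term $\varepsilon^is\,e_i$ in exactly
$k$ rows. The power of $\varepsilon$ is smallest precisely when these
are the rows $1,\dots,k$. This choice leaves the columns
$k+1,\dots,k+m$ to the upper block. Hence
\[
\varepsilon^{-k(k+1)/2}\chi_k=\pm P_{k+1}+O(\varepsilon),
\]
and the left side is a real polynomial in $F$ and $\varepsilon$. Fix a
small $\varepsilon>0$. By Lemma~\ref{glue}, the functions
$\chi_0,\dots,\chi_{n-1}$ have $D(m,n)$ simple real common zeros on
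$\cA$ at which $\chi_n\ne0$.

Write $\cA=F_0+\cL$ with $F_0$ real and $\cL$ linear. Define the real
system by
\[
[-sH-B\quad sE+A]=Q_\varepsilon(s)\,M_\tau^{-1}
\begin{bmatrix}I_m&-F_0\\0&I_n\end{bmatrix}.
\]
For $F\in\cL$, the determinant \eqref{char} is then a fixed nonzero
multiple of $\sum_k\chi_k(F_0+F)s^k$. The map sending $F$ to its monic
characteristic polynomial is thus a real local diffeomorphism at
$D(m,n)$ preimages of $s^n$. Every real monic $\varphi$ close to $s^n$
therefore has $D(m,n)$ simple real solutions.

All solutions lie in the intersection of $\bar\cL$ with a linear
subspace of $\PP^N$. By the refined B\'ezout theorem
\cite[Example~12.3.1]{Fu}, this intersection has at most
$\deg\bar\cL=D(m,n)$ irreducible components. The isolated points just
found account for all of them, so there are no further solutions.

Finally, replace $(E,H)$ by $(\beta E,\beta H)$ with $\beta>0$. The
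solutions for $\varphi$ in the new system are the solutions for
$\beta^n\varphi(s/\beta)$ in the old one. As $\beta\to0$, this
polynomial tends to $s^n$ uniformly for $\varphi\in\mathcal P$. A
single small $\beta$ therefore serves the whole set $\mathcal P$.
\end{proof}

\end{document}
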